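# Certified Pseudorandom Noise Separates Computational from Statistical Differential Privacy under Standard Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy protects individuals against attackers of unlimited power. Its computational relaxation only protects them against efficient ones. Whether a single curator can gain anything from this relaxation is a long-standing question. The separation of Ghazi, Ilango, Kamath, Kumar and Manurangsi needs differing-inputs obfuscation and keyless collision-resistant hashing, and neither is known to follow from a standard assumption.

We separate the two notions using only one-way functions and non-interactive witness-indistinguishable proofs, both with polynomial security. The decisional linear assumption therefore suffices. For any constants $c,C>0$, we give a task on $n$ records, with efficiently checkable success, that is solved in polynomial time under computational privacy with $\varepsilon=n^{-1/2+c}$. Every statistically $(n^C,\delta)$-private mechanism, efficient or not, succeeds with probability at most $\delta+o(1)$. Publishing the data with probability $\delta$ does as well.

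The separation extends to the sample complexity of distribution-free agnostic learning. For an efficiently evaluable class of linear predictors in dimension $d$, computational privacy needs $d^c$ examples and statistical privacy needs $\Omega(\sqrt d)$. With subexponentially secure one-way functions, the first bound drops to $\mathrm{polylog}(d)$. Our mechanism adds pseudorandom noise to a statistic and proves that the noise has a short description.

## 1 Introduction

Differential privacy [DMNS06] has a well documented statistical cost. In high dimension, a private learner may need polynomially more examples than a non-private one [BUV14]. Lower bounds of this kind are proved for *statistical* differential privacy (SDP), in which the attacker has unbounded time.

Cryptography routinely avoids impossibility results by bounding the attacker, and the same move gives *computational* differential privacy (CDP) [BNO08, MPRV09]. Can a single curator solve, under CDP, a task that is impossible under SDP? This is Open Problem 10.6 in Vadhan's survey [Vad17]. Success on the task must be efficiently checkable, since otherwise one could simply ask for an encryption of the data. Ghazi et al. [GIKKM23] gave the first separation. It uses three assumptions, two of which are non-standard, so the question under standard assumptions was left open.

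We answer it by replacing those two assumptions with one-way functions. We give one mechanism, prove that it is CDP (Theorem 6), and apply it twice. In the first application, any successful output reveals almost all of a typical dataset to an unbounded attacker (Theorem 7). The second is a learning problem in which the two sample complexities differ by an arbitrarily large polynomial (Theorem 9). Table 1 compares the first result with earlier work.

| | Assumptions | CDP achieved | SDP ruled out |
|---|---|---|---|
| [BCV16] | subexponential one-way functions, zaps | constant $\varepsilon$ | efficient mechanisms only |
| [GIKKM23] | NIWI, differing-inputs obfuscation, keyless hashing | constant $\varepsilon$ | constant $\varepsilon$, $\delta=n^{-27}$ |
| Corollary 8 | NIWI, one-way functions | $\varepsilon=n^{-1/2+c}$ | $\varepsilon=n^C$, any constant $\delta<1$ |

*Table 1: Separations for a single curator, at success probability $1-o(1)$. NIWI stands for non-interactive witness-indistinguishable proofs.*

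▷ **The mechanism** releases $w=v+e$, where $v$ is a bounded statistic and $e$ is much larger pseudorandom noise. It attaches a proof that $w$ is close to *some* noise vector with a short description. There are few such vectors, so a random data vector is nearly orthogonal to all of them at once. If a certified $w$ correlates with the data, the correlation must therefore come from the bounded remainder. An unbounded attacker finds that remainder by exhaustive search. The attack works against every mechanism whose output is certified, however it was produced.

▷ **Privacy** does not follow by replacing the pseudorandom noise with true noise, because the certified statement would become false. We instead exempt one hidden coordinate from the statement. That coordinate can be made truly random, which yields an exact change of measure. We then move the exemption through all the coordinates, carrying the accumulated likelihood ratio inside the distinguisher.

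▷ **Limitations.** Like those in earlier separations, our tasks are designed for the purpose. The learning lower bound concerns learners that output hypotheses from a prescribed class. We do not claim a separation for unrestricted improper learning.

§2 reviews earlier work. §3 gives definitions and a decoding lemma. §4 presents the mechanism and its guarantees. §5 discusses how far the assumptions and sample sizes can be reduced, and §6 concludes. Proofs are in the Appendix.

## 2 Related work

CDP was introduced in [BNO08, MPRV09], and it is known to be more powerful than SDP when the data is split between two parties [MMPRTV10]. For a single curator the first results were negative. Groce, Katz and Yerukhimovich [GKY11] ruled out a gain for a range of low-dimensional tasks, and for mechanisms that use standard primitives as black boxes. Our outputs are high-dimensional, and our certified statement refers to the code of a pseudorandom generator, so neither barrier applies.

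Bun, Chen and Vadhan [BCV16] used witness indistinguishability to build a task that is feasible under CDP and computationally infeasible under SDP. That task does have an inefficient SDP solution. The closest work to ours is [GIKKM23]. Its mechanism outputs an obfuscated circuit that accepts the dataset, together with a NIWI proof that the circuit accepts a set of small diameter within a preimage of a keyless hash function. From these two papers we take the idea of making utility checkable through a witness-indistinguishable proof. Our certified statement and privacy argument are different. We allow an output to be accepted by many distant datasets, provided that they are atypical, and no algorithm has to recognize the typical ones.

Mironov et al. [MPRV09] also asked whether every CDP mechanism is computationally indistinguishable from an SDP one (see [Vad17, Open Problem 10.8]). Ghazi et al. gave a negative answer under their assumptions, and Corollary 8 gives one under standard assumptions.

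Several of our ingredients are familiar. Pseudorandom noise gives CDP [MPRV09] and can be removed by anyone who knows the seed [GM17]. Proofs that noise was correctly generated have been studied for auditing [BGKW24]. The union bound over seeds against a long random string goes back to Naor's commitment scheme [Nao91]. Hybrids based on puncturing come from [SW14], and constrained keys were combined with NIWI proofs to build verifiable random functions in [Bit17, GHKW17]. Our bound on the privacy loss is the advanced composition calculation of [DRV10]. The accuracy of noisy linear predictors is dimension-free for the same reason as in [JT14]. After decoding, our lower bounds use reconstruction [DN03] and fingerprinting [BUV14, DSSUV15] arguments, which we prove in the form needed.

## 3 Basic definitions and results

▷ **Basic definitions.** The integer $d$ is both the dimension and the security parameter, and $\log$ is the natural logarithm. All integer parameters are bounded by $\mathrm{poly}(d)$ and computable in time $\mathrm{poly}(d)$. We write $\mathrm{negl}$ for a quantity that is $d^{-\omega(1)}$.

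Attackers are randomized circuits of size $\mathrm{poly}(d)$. Two distributions are *indistinguishable* if every attacker has negligible advantage in telling them apart. Attackers are non-uniform, so the worst case can be hardwired for each $d$. Negligible bounds are therefore uniform over all attackers of a given polynomial size, and over all datasets, indices and witnesses.

▷ **Statistical and computational privacy.** Two datasets of $n$ records are *neighbors* if they differ in one record.

**Definition 1.** A mechanism $M$ is **$(\varepsilon,\delta)$-SDP** if, for all neighbors $S,S'$ and all tests $A$,
$$\Pr[A(M(S))=1]\le e^{\varepsilon}\Pr[A(M(S'))=1]+\delta. \tag{1}$$
It is **$\varepsilon$-CDP** if, for every polynomial $q$, there is a negligible $\delta$ such that (1) holds for all neighbors and all circuits $A$ of size $q(d)$.

This is the indistinguishability-based notion of [MPRV09].

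▷ **Pseudorandomness.** Call a seed length $\lambda=\lambda(d)$, with $\log^2 d\le\lambda\le d$, *admissible* if some $\mathrm{poly}(d)$-time generator $\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ has output indistinguishable from uniform. If one-way functions exist, every $\lambda=d^{\Omega(1)}$ in this range is admissible [HILL99]. If they are subexponentially secure, some $\lambda=\mathrm{polylog}(d)$ is admissible. We fix an admissible $\lambda$ and put $m=\lambda\lceil\log_2 d\rceil$.

**Fact 2** (puncturing [GGM86, BW13, KPTZ13, BGI14]). *For any $s=\mathrm{poly}(d)$ there are deterministic polynomial-time maps*
$$F_k(j)\in\{0,1\}^s,\qquad \mathrm{Punc}(k,i)\in\{0,1\}^m,\qquad \mathrm{Eval}(\kappa,i,j)\in\{0,1\}^s,$$
*defined for all $k\in\{0,1\}^\lambda$, $\kappa\in\{0,1\}^m$ and $i,j\in[d]$, with the following properties.*

*(a) $\mathrm{Eval}(\mathrm{Punc}(k,i),i,j)=F_k(j)$ whenever $j\ne i$.*

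*(b) For every $i$ and uniform $k$, the pair $(\mathrm{Punc}(k,i),F_k(i))$ is indistinguishable from $(\mathrm{Punc}(k,i),U)$, where $U$ is independent and uniform.*

*(c) For uniform $k$, the table $(F_k(j))_{j\in[d]}$ is indistinguishable from uniform.*

Here $F_k(j)$ is leaf $j$ of a binary tree of seeds, stretched to $s$ bits. The punctured key lists the siblings of the path to leaf $i$.

▷ **Witness-indistinguishable proofs.** A NIWI for an NP language $L$ consists of a randomized prover $\mathrm{Prove}$ and a deterministic verifier $V$, both polynomial-time, with three properties.

- *Completeness:* if $\omega$ is a witness for $w$, then $V(w,\mathrm{Prove}(w,\omega))=1$.
- *Soundness:* if $V(w,\pi)=1$ for some $\pi$, then $w\in L$.
- *Witness indistinguishability:* for any two witnesses $\omega,\omega'$ for the same $w$, the proofs $\mathrm{Prove}(w,\omega)$ and $\mathrm{Prove}(w,\omega')$ are indistinguishable.

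**Assumption 3.** One-way functions exist, and every NP language has a NIWI.

Assumption 3 follows from the decisional linear assumption in bilinear groups [GOS12]. One may also use zaps, which follow from certified trapdoor permutations [DN07]. Fixing a good first message turns a zap into a NIWI with a public advice string. Our results then hold with that string as part of the task.

▷ **Compressible noise.** Let $\sigma\ge2$ be a power of two. Let $\xi$ be a uniform sign, and let $\Gamma$ be independent of $\xi$, with $\Pr[\Gamma=a]=\sigma^{-1}(1-1/\sigma)^a$ for integers $a\ge0$. Define two symmetric laws on the odd integers:
$$\nu^*=\text{law of }\xi(2\Gamma+1),\qquad \nu=\text{law of }\xi\big(2\min\{\Gamma,\sigma\lambda\}+1\big).$$
The law $\nu$ is supported in $[-B,B]$, where $B=2\sigma\lambda+1$, and it agrees with $\nu^*$ on $[-(B-2),B-2]$. A polynomial-time map $\mathrm{Samp}$ samples it exactly from $s=1+\sigma\lambda\log_2\sigma$ uniform bits. We use Fact 2 with this $s$.

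**Definition 4.** Fix an integer $R\ge1$. A pair $(\kappa,i)\in\{0,1\}^m\times[d]$ is a *witness* for $w\in\mathbb Z^d$ if
$$|w_i|\le R+B\qquad\text{and}\qquad |w_j-\mathrm{Samp}(\mathrm{Eval}(\kappa,i,j))|\le R\quad\text{for all }j\ne i.$$
The empty string is a witness for $w$ if $\|w\|_\infty\le R$. The language $L$ consists of the vectors that have a witness.

With the parameters written in unary, $L$ is in NP. We fix a NIWI $(\mathrm{Prove},V)$ for it. All our guarantees are expressed through
$$K=\lambda+m+3+\lceil\log_2(dB)\rceil=O(\lambda\log d),\qquad \tau=\frac BR\sqrt{\frac{2K}{d}}. \tag{2}$$

**Lemma 5.** *(i) There are a map $\mathrm{Dec}:L\to[-1,1]^d$ and a set $T\subseteq\{\pm1\}^d$ of density at least $1-e^{-\lambda}$ such that*
$$\left|\frac{\langle w,z\rangle}{Rd}-\frac{\langle \mathrm{Dec}(w),z\rangle}{d}\right|\le\tau\qquad\text{for all }w\in L\text{ and }z\in T.$$
*(ii) Let $e_j=\mathrm{Samp}(F_k(j))$ for a uniform $k$. For every $z\in\{\pm1\}^d$, we have $\Pr[\,|\langle e,z\rangle|>\tau Rd\,]=\mathrm{negl}$.*

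(Proof in Appendix, Section A.1.) In part (i), the same set $T$ works for every $w\in L$, so $w$ may depend arbitrarily on $z$. Neither $\mathrm{Dec}$ nor $T$ needs to be efficient, since they appear only in the lower bounds.

## 4 Certified noise with privacy and separation guarantees

Assumption 3 is in force throughout this section. We take $1/\varepsilon$ to be an integer in $[1,d]$. Our mechanism is called CPN, for Certified Pseudorandom Noise.

> **Algorithm 1:** $\mathrm{CPN}(f,R,\sigma)$
>
> **Input:** a dataset $S$ and a polynomial-time statistic $f$ with values in $\{-R,\dots,R\}^d$.
>
> 1. Draw $k$ uniformly from $\{0,1\}^\lambda$.
> 2. For $j=1,\dots,d$, set $w_j\leftarrow f_j(S)+\mathrm{Samp}(F_k(j))$.
> 3. Set $\pi\leftarrow\mathrm{Prove}\big(w,(\mathrm{Punc}(k,1),1)\big)$.
>
> **Return:** $(w,\pi)$.

By Fact 2(a), $(\mathrm{Punc}(k,i),i)$ is a witness for $w$ for every $i\in[d]$. In particular, the proof always verifies. We now state three results on CPN.

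▷ **CPN is computationally private.**

**Theorem 6.** *Suppose that, for all neighbors $S,S'$, the vector $f(S)-f(S')$ has at most $t$ nonzero coordinates, each equal to $\pm2$. If $\sigma\ge8\sqrt{t\lambda}/\varepsilon$, then CPN is $\varepsilon$-CDP.*

(Proof in Appendix, Section A.2.) The noise grows like $\sqrt t$, as it would without a certificate, although a witness exempts only one coordinate. The reductions add $\mathrm{poly}(d)$ to the attacker's size and multiply the distinguishing advantage by $O(d)$. With subexponentially secure primitives and $\lambda=d^{\Omega(1)}$, privacy therefore holds against attackers of size $2^{d^{\Omega(1)}}$.

▷ **CPN solves a task that has no statistically private solution.** Let a dataset consist of $n$ records in $\{\pm1\}^\ell$. Put $d=n\ell$, and view the dataset as a vector $x\in\{\pm1\}^d$. Take $f(x)=x$ and $R=1$, and let $\sigma$ be the least power of two that is at least $8\sqrt{\ell\lambda}/\varepsilon$. Then (2) gives
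$$\tau=O\!\left(\frac{\lambda^2\sqrt{\log d}}{\varepsilon\sqrt n}\right). \tag{3}$$
An output $(w,\pi)$ *succeeds on $x$* if
$$V(w,\pi)=1\qquad\text{and}\qquad\langle w,x\rangle\ge(1-\tau)d. \tag{4}$$
Since $\tau^2$ is rational, (4) can be checked exactly in polynomial time.

**Theorem 7.** *(i) CPN is $\varepsilon$-CDP, and on every $x$ it succeeds with probability $1-\mathrm{negl}$.*

*(ii) If $x\in T$ and $(w,\pi)$ is any output that succeeds on $x$, then $\mathrm{sign}(\mathrm{Dec}(w))$ differs from $x$ in at most $2\tau d$ coordinates.*

*(iii) On a uniformly random $x$, every $(\varepsilon',\delta')$-SDP mechanism succeeds with probability at most*
$$\delta'+e^{-\lambda}+\min\left\{5\tau e^{\varepsilon'},\ 8\tau+e^{\varepsilon'-\ell/8}\right\}.$$

(Proof in Appendix, Section A.3.) The first term of the minimum gives a separation for one-bit records, which is the setting of [GIKKM23]. The second gives a much larger gap for long records.

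**Corollary 8.** *For all constants $c\in(0,1/2)$ and $C\ge1$, there is a task on $n$ records, with success checkable in time $\mathrm{poly}(n)$, such that:*

- *a polynomial-time $n^{-1/2+c}$-CDP mechanism succeeds on every dataset with probability $1-\mathrm{negl}$;*
- *every $(n^C,\delta)$-SDP mechanism has success probability at most $\delta+o(1)$ on some dataset.*

*In particular, for constant $\delta<1$, no $(n^C,\delta)$-SDP mechanism is indistinguishable from this CDP mechanism on all datasets.*

To obtain the corollary, assume without loss of generality that $c$ and $C$ are rational. Take $\ell=16\lceil n^C\rceil$, $\lambda=\lceil n^{c/5}\rceil$ and $1/\varepsilon=\lceil n^{1/2-c}\rceil$. Then $\lambda=d^{\Omega(1)}$, and (3) gives $\tau=o(1)$. The last claim holds because (4) is an efficient test.

The bound $\delta+o(1)$ is tight. A $(0,\delta)$-SDP mechanism may, with probability $\delta$, output $w=x$ and a proof made from the empty witness.

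▷ **CPN learns from fewer examples than any statistically private learner.** An example is a pair $(x,y)\in\{\pm1\}^d\times\{\pm1\}$. For $b\in\mathbb R^d$, let
$$h_b(x)=\mathrm{clip}\big(\langle b,x\rangle/d\big),$$
where $\mathrm{clip}$ is the projection onto $[-1,1]$. The error of a predictor $h$ under a distribution $D$ is
$$\mathrm{err}_D(h)=\tfrac12\,\mathbb E|h(x)-y|=\tfrac12\big(1-\mathbb E[y\,h(x)]\big).$$
This is the classification error of the rule that predicts $+1$ with probability $(1+h(x))/2$. The benchmark class is $\mathcal C=\{h_b:b\in\{\pm1\}^d\}$, and $\mathrm{opt}(D)=\min_{h\in\mathcal C}\mathrm{err}_D(h)$.

As in [KLNRS11], we learn $\mathcal C$ agnostically using a hypothesis class $\mathcal H$. A hypothesis is a pair $(w,\pi)$. It represents $h_{w/R}$ if $V(w,\pi)=1$, and the zero predictor otherwise. Hypotheses can thus be evaluated in polynomial time. Thanks to the empty witness, $\mathcal H$ represents every member of $\mathcal C$.

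Let $1/\alpha$ be an integer in $[1,d]$. Let $\sigma$ be the least power of two that is at least $8\sqrt{d\lambda}/\varepsilon$, and let $R$ be the least positive even integer for which $\tau\le\alpha$. These choices fix $\mathcal H$.

**Theorem 9.** *The following hold for all large $d$.*

*(i) There is a polynomial-time $\varepsilon$-CDP learner with output $h\in\mathcal H$ that uses*
$$n=R/\alpha=O\!\left(\frac{\lambda^2\sqrt{\log d}}{\varepsilon\alpha^2}\right)$$
*examples and satisfies $\mathbb E\,\mathrm{err}_D(h)\le\mathrm{opt}(D)+\alpha$ for every $D$.*

*(ii) There is a prior over distributions $D$, with $\mathbb E\,\mathrm{opt}(D)=1/4$, under which every $(\varepsilon',\delta')$-SDP learner with $n'$ examples and output $h\in\mathcal H$ satisfies*
$$\mathbb E\,\mathrm{err}_D(h)\ge\frac12-\alpha-\frac{n'\min\{\varepsilon',\sqrt{\varepsilon'}\}}{\sqrt d}-n'\delta'.$$

(Proof in Appendix, Section A.4.) Taking $\varepsilon=\alpha=1/\lambda$, with either $\lambda=\lceil d^{c/6}\rceil$ or $\lambda=\mathrm{polylog}(d)$, gives the following.

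**Corollary 10.** *For every constant $c\in(0,1/2)$, there is an efficiently evaluable class $\mathcal H\supseteq\mathcal C$ such that, for learners with output in $\mathcal H$:*

- *$d^c$ examples suffice for expected excess error $o(1)$, in polynomial time and under $o(1)$-CDP;*
- *expected excess error $1/10$ under $(\varepsilon',1/(20n'))$-SDP requires $n'\ge\sqrt d\,/\,(20\min\{\varepsilon',\sqrt{\varepsilon'}\})$ examples.*

*If subexponentially secure one-way functions exist, $d^c$ can be replaced by $\mathrm{polylog}(d)$.*

For $\varepsilon'\le1$, the statistical lower bound is tight up to a logarithmic factor. Indeed, one may release the empirical mean of $yx$ with the Gaussian mechanism and output its signs.

## 5 Discussion: assumptions and sample sizes

Two further results limit the possible improvements. Both adapt standard arguments, those of [IL89] and [BNS13] respectively. The first shows that one-way functions, in their non-uniform form, are necessary.

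**Lemma 11.** *Let $M$ be a polynomial-time $\varepsilon$-CDP mechanism with $\varepsilon\le1$. Suppose that, for some polynomial $q$ and all large $d$, $M$ is not $(\varepsilon,1/q(d))$-SDP. Then there are one-way functions computable by polynomial-size circuits.*

The second shows that the polylogarithmic sample size in Corollary 10 cannot be made logarithmic, even for a different learning problem.

**Lemma 12.** *Consider a learning problem whose examples and hypotheses have $\mathrm{poly}(d)$ bits, with a polynomial-time loss in $[0,1]$. Fix constants $\varepsilon,\gamma\in(0,1]$. Suppose that an $\varepsilon$-CDP learner with $1\le n=O(\log d)$ examples has expected excess loss at most $\alpha$ on every distribution. Then, for large $d$, some $(\varepsilon,0)$-SDP learner with $O(n)$ examples has expected excess loss at most $\alpha+\gamma$ on every distribution.*

(Proofs in Appendix, Section A.5.)

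## 6 Conclusion

Under standard assumptions with polynomial security, computational differential privacy is strictly more powerful than statistical differential privacy for a single curator. The gap can be an arbitrary polynomial, either in the privacy parameter or in the number of examples needed to learn. We have not determined whether one-way functions alone suffice, or whether these assumptions give a gap for learners that may output any predictor.

## Appendix: table of contents

- A.1 Proof of Lemma 5
- A.2 Proof of Theorem 6
- A.3 Proof of Theorem 7
- A.4 Proof of Theorem 9
- A.5 Additional formal results

## A Proofs and formal results

### A.1 Proof of Lemma 5

(i) Let $\mathcal G$ consist of the zero vector and all vectors $g$ of the form
$$g_i=a,\qquad g_j=\mathrm{Samp}(\mathrm{Eval}(\kappa,i,j))\quad(j\ne i),$$
where $\kappa\in\{0,1\}^m$, $i\in[d]$ and $a\in\{-B,\dots,B\}$. Every $g\in\mathcal G$ has $\|g\|_\infty\le B$, and
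$$2|\mathcal G|\le 2\big(2^md(2B+1)+1\big)\le2^{m+3}dB\le e^{K-\lambda}.$$

Every $w\in L$ is within $\ell_\infty$ distance $R$ of some $g\in\mathcal G$. For a witness $(\kappa,i)$, take $a$ to be the projection of $w_i$ onto $[-B,B]$. For the empty witness, take $g=0$. Fix one such $g(w)$ for each $w$, and define
$$\mathrm{Dec}(w)=\frac{w-g(w)}R,\qquad T=\{z:\ |\langle g,z\rangle|\le\tau Rd\text{ for all }g\in\mathcal G\}.$$
The inequality in (i) holds by construction.

We have $\tau Rd=B\sqrt{2Kd}$. For a uniform $z$ and a fixed $g\in\mathcal G$, Hoeffding's inequality gives $\Pr[|\langle g,z\rangle|>\tau Rd]\le2e^{-K}$. A union bound over $\mathcal G$ gives $\Pr[z\notin T]\le e^{-\lambda}$.

(ii) If the $e_j$ were independent with law $\nu$, they would be centered and bounded by $B$. Hoeffding's inequality would then bound the probability by $2e^{-K}$. For fixed $z$, the event is decided by a polynomial-size circuit from the table $(F_k(j))_j$. By Fact 2(c), its probability is at most $2e^{-K}+\mathrm{negl}=\mathrm{negl}$. ∎

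### A.2 Proof of Theorem 6

Fix neighbors $S,S'$ and a polynomial-size test $A$. Put $v=f(S)$ and $v'=f(S')$. For $u\in\{-R,\dots,R\}^d$ and $i\in[d]$, define two distributions on pairs $(w,\pi)$.

- $\mathrm{Real}(u)$ is the output of Algorithm 1 with $u$ in place of $f(S)$.
- $\mathrm{Free}_i(u)$ is generated as follows. Draw $k$ and put $\kappa=\mathrm{Punc}(k,i)$. For $j\ne i$, set $w_j=u_j+\mathrm{Samp}(\mathrm{Eval}(\kappa,i,j))$. Set $w_i=u_i+e_i$ with an independent $e_i\sim\nu$. Finally, let $\pi\leftarrow\mathrm{Prove}(w,(\kappa,i))$.

For $\varphi:\mathbb Z^d\to[0,1]$, write $A\varphi$ for the product $A(w,\pi)\varphi(w)$. The proof uses three lemmas.

**Lemma 13.** *If $\varphi$ is rational-valued and computed by a polynomial-size circuit, then*
$$\left|\mathbb E_{\mathrm{Real}(u)}[A\varphi]-\mathbb E_{\mathrm{Free}_i(u)}[A\varphi]\right|=\mathrm{negl}.$$
*The bound is uniform over $u$, $i$, and all $A,\varphi$ of a given polynomial size.*

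*Proof.* Consider the test that accepts when $A$ accepts and an independent coin of bias $\varphi(w)$ lands heads. A polynomial-size circuit implements it to within $2^{-d}$. It therefore suffices to show that the two distributions are indistinguishable.

Starting from $\mathrm{Real}(u)$, replace the witness $(\mathrm{Punc}(k,1),1)$ by $(\mathrm{Punc}(k,i),i)$. For each fixed $k$, these are two witnesses for the same $w$. By witness indistinguishability and averaging over $k$, this change has negligible effect on any attacker.

By Fact 2(a), the resulting experiment can be run efficiently from $u$, $i$ and the pair $(\mathrm{Punc}(k,i),F_k(i))$. By Fact 2(b), we may replace $F_k(i)$ with an independent uniform string. The result is exactly $\mathrm{Free}_i(u)$. ∎

**Lemma 14.** *Let $u,u'$ agree outside coordinate $i$. Suppose that $\varphi(w)\,\nu(w_i-u_i)=\varphi'(w)\,\nu(w_i-u'_i)$ for all $w$. Then*
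$$\mathbb E_{\mathrm{Free}_i(u)}[A\varphi]=\mathbb E_{\mathrm{Free}_i(u')}[A\varphi'].$$

*Proof.* The key $\kappa$ has the same law in both experiments, and it determines the same values $w_j$ for $j\ne i$. Let
$$a(w,\kappa)=\Pr\big[A\big(w,\mathrm{Prove}(w,(\kappa,i))\big)=1\big].$$
This quantity involves neither $u_i$ nor $u'_i$. The left side equals
$$\mathbb E_\kappa\sum_{w_i}\nu(w_i-u_i)\,\varphi(w)\,a(w,\kappa).$$
The right side is the same expression with $u'_i$ and $\varphi'$. The two sums agree term by term. ∎

Let $W_0$ be the set of $w$ such that every $w_i-v_i$ is odd and has absolute value at most $B-4$. On $W_0$, both $w_i-v_i$ and $w_i-v'_i$ are odd and lie in the range where $\nu=\nu^*$. For $w\in W_0$ and $0\le j\le d$, define
$$\Lambda_j(w)=\prod_{i\le j}\frac{\nu(w_i-v_i)}{\nu(w_i-v'_i)},$$
and let
$$W=\{w\in W_0:\ \Lambda_j(w)\le1+\varepsilon\text{ for all }j\}.$$
Each factor of $\Lambda_j$ equals $1$ or $(1-1/\sigma)^{\pm1}$. Hence, given $v$ and $v'$, both $\Lambda_j$ and membership in $W$ can be computed exactly in polynomial time.

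**Lemma 15.** $\Pr_{\mathrm{Real}(v)}[w\notin W]\le3de^{-\lambda}+\mathrm{negl}$.

*Proof.* The event is efficiently decidable and does not involve $\pi$. By Fact 2(c), at negligible cost we may take $w=v+e$ with independent $e_i\sim\nu$. Since $W\subseteq W_0$, the probability of $W$ is unchanged if we take $e_i\sim\nu^*$ instead, and we do so. First,
$$\Pr[|e_i|>B-4]=\Pr[\Gamma\ge\sigma\lambda-1]=(1-1/\sigma)^{\sigma\lambda-1}\le2e^{-\lambda}.$$
Thus $\Pr[w\notin W_0]\le2de^{-\lambda}$.

Next, let
$$X_i=\log\frac{\nu^*(e_i)}{\nu^*(e_i+v_i-v'_i)}.$$
These variables are independent, and all but at most $t$ of them are identically zero. They satisfy $|X_i|\le-\log(1-1/\sigma)\le\eta$, where $\eta=2/\sigma$. Also $\mathbb E\exp(-X_i)=1$, so Hoeffding's lemma gives $1\le\exp(-\mathbb EX_i+\eta^2/2)$. That is, $\mathbb EX_i\le\eta^2/2$. By Hoeffding's inequality, for each $j$,
$$\Pr\Big[\sum_{i\le j}X_i>\tfrac12t\eta^2+\eta\sqrt{2t\lambda}\Big]\le e^{-\lambda}.$$
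Since $\eta\le\varepsilon/(4\sqrt{t\lambda})$, the threshold is at most
$$\frac{\varepsilon}{32}+\frac{\sqrt2\,\varepsilon}{4}<\frac\varepsilon2\le\log(1+\varepsilon).$$
On $W_0$ we have $\log\Lambda_j=\sum_{i\le j}X_i$. A union bound over $j\in[d]$ finishes the proof. ∎

We now prove the theorem. For $0\le j\le d$, set
$$u^j=(v'_1,\dots,v'_j,v_{j+1},\dots,v_d),\qquad \varphi_j(w)=\begin{cases}\Lambda_j(w)/(1+\varepsilon)&\text{if }w\in W,\\0&\text{otherwise.}\end{cases}$$
Each $u^j$ lies in $\{-R,\dots,R\}^d$, although it need not be the statistic of any dataset. Each $\varphi_j$ is efficiently computable and takes values in $[0,1]$. By the definition of $\Lambda_j$,
$$\varphi_{j-1}(w)\,\nu(w_j-v_j)=\varphi_j(w)\,\nu(w_j-v'_j)\qquad\text{for all }w.$$
Applying Lemma 13, then Lemma 14, then Lemma 13 again gives
$$\mathbb E_{\mathrm{Real}(u^{j-1})}[A\varphi_{j-1}]\approx\mathbb E_{\mathrm{Free}_j(u^{j-1})}[A\varphi_{j-1}]=\mathbb E_{\mathrm{Free}_j(u^{j})}[A\varphi_j]\approx\mathbb E_{\mathrm{Real}(u^{j})}[A\varphi_j].$$
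Each $\approx$ hides a negligible error that is uniform in $j$. Chaining these relations for $j=1,\dots,d$, and using $\Lambda_0=1$ and $\varphi_d\le1$, we obtain
$$\frac{\Pr_{\mathrm{Real}(v)}[A=1,\ w\in W]}{1+\varepsilon}\le\mathbb E_{\mathrm{Real}(v')}[A\varphi_d]+\mathrm{negl}\le\Pr_{\mathrm{Real}(v')}[A=1]+\mathrm{negl}.$$
Since $\lambda\ge\log^2d$, the bound in Lemma 15 is negligible. Therefore
$$\Pr_{\mathrm{Real}(v)}[A=1]\le(1+\varepsilon)\Pr_{\mathrm{Real}(v')}[A=1]+\mathrm{negl},$$
and $1+\varepsilon\le e^\varepsilon$ completes the proof. ∎

### A.3 Proof of Theorem 7

(i) Changing one record changes at most $\ell$ coordinates of $x$, each by $\pm2$. So Theorem 6 applies with $t=\ell$. The proof always verifies, and $\langle w,x\rangle=d+\langle e,x\rangle$. By Lemma 5(ii), condition (4) holds with probability $1-\mathrm{negl}$.

(ii) By soundness, $w\in L$. Lemma 5(i) and (4) give $\langle\mathrm{Dec}(w),x\rangle\ge(1-2\tau)d$. Take $\mathrm{sign}(0)=1$. A coordinate where the sign differs from $x_j$ contributes at most $0$ to this inner product, and every other coordinate contributes at most $1$. Hence there are at most $2\tau d$ coordinates of the first kind.

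(iii) Let $M$ be $(\varepsilon',\delta')$-SDP. From its output, define $\hat x=\mathrm{sign}(\mathrm{Dec}(w))$ if $w\in L$, and $\hat x=(1,\dots,1)$ otherwise. Write $\mathrm{dist}$ for Hamming distance. Let $r=2\tau d$ and
$$p=\Pr[\mathrm{dist}(\hat x,x)\le r],$$
where $x$ is uniform and $\hat x$ is computed from $M(x)$. By (ii), the success probability is at most $p+e^{-\lambda}$. We bound $p$ in two ways.

*Flipping one bit.* Let $J$ be uniform in $[d]$, and let $x'$ be $x$ with bit $J$ flipped. For fixed $x$ and $J$, consider the set of outputs
$$E=\{\mathrm{dist}(\hat x,x)\le r\ \text{ and }\ \hat x_J=x_J\}.$$
The index $J$ is independent of $(x,M(x))$, so on average $\Pr[M(x)\in E]\ge p-r/d$.

An output in $E$ has $\mathrm{dist}(\hat x,x')\le r+1$ and $\hat x_J\ne x'_J$. The index $J$ is also independent of $(x',M(x'))$, so on average $\Pr[M(x')\in E]\le(r+1)/d$.

Apply (1) for each $x,J$ and average. Since $\tau d\ge1$,
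$$p\le\frac rd+e^{\varepsilon'}\,\frac{r+1}d+\delta'\le5\tau e^{\varepsilon'}+\delta'.$$

*Resampling one record.* Let $I$ be uniform in $[n]$, and let $x'$ be $x$ with record $I$ replaced by an independent uniform record. Let $E$ now be the set of outputs for which record $I$ of $\hat x$ is within distance $\ell/4$ of record $I$ of $x$.

If $\mathrm{dist}(\hat x,x)\le2\tau n\ell$, then at most $8\tau n$ records contain more than $\ell/4$ errors. So on average $\Pr[M(x)\in E]\ge p-8\tau$.

Given $I$ and $M(x')$, record $I$ of $x$ is uniform. By Hoeffding's inequality, on average $\Pr[M(x')\in E]\le e^{-\ell/8}$. Applying (1) and averaging gives $p\le8\tau+e^{\varepsilon'-\ell/8}+\delta'$. ∎

### A.4 Proof of Theorem 9

For an example $(x,y)$, write $z=yx$, and let $\mu=\mathbb E_D[z]$. For $b\in[-1,1]^d$ no clipping occurs, so
$$\mathrm{err}_D(h_b)=\frac12-\frac{\langle b,\mu\rangle}{2d},\qquad\mathrm{opt}(D)=\frac12-\frac{\|\mu\|_1}{2d}. \tag{5}$$

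**Part (i).** We have $B=\Theta(\lambda^{3/2}\sqrt d/\varepsilon)$. By (2), $R=O(\lambda^2\sqrt{\log d}/(\varepsilon\alpha))$, which gives the stated bound on $n$. Also $B\ge16\sqrt d$, so $R\ge16/\alpha$ and $n\ge16/\alpha^2$.

The learner runs CPN with $f_j(S)$ equal to the projection of $\sum_{i\le n}z_{ij}$ onto $[-R,R]$. Both $R$ and $n$ are even, so $f_j(S)$ is even. It changes by $0$ or $\pm2$ between neighbors. Theorem 6 with $t=d$ shows that the learner is $\varepsilon$-CDP.

Let $\hat\mu$ be the empirical mean of the $z_i$, and let $b=f(S)/R$. Then $b_j=\mathrm{clip}(\hat\mu_j/\alpha)$. If $|\hat\mu_j|\ge\alpha$, we have $b_j\hat\mu_j=|\hat\mu_j|$. Otherwise $b_j\hat\mu_j=\hat\mu_j^2/\alpha\ge|\hat\mu_j|-\alpha/4$. In both cases,
$$b_j\mu_j\ge|\mu_j|-\alpha/4-2|\hat\mu_j-\mu_j|.$$
Since $\mathbb E|\hat\mu_j-\mu_j|\le n^{-1/2}\le\alpha/4$, equation (5) gives $\mathbb E\,\mathrm{err}_D(h_b)\le\mathrm{opt}(D)+3\alpha/8$.

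The output represents $h_{w/R}$, where $w/R=b+e/R$. Fix $S$ and a test point $x$. Clipping is $1$-Lipschitz, so Lemma 5(ii) gives $|h_{w/R}(x)-h_b(x)|\le\tau\le\alpha$ except with negligible probability. The noise therefore adds at most $\alpha/2+\mathrm{negl}$ to the expected error. The total excess is $7\alpha/8+\mathrm{negl}$, which is at most $\alpha$ for large $d$ because $\alpha\ge1/d$.

**Part (ii).** Draw $\mu$ uniformly from $[-1,1]^d$. Under $D_\mu$, the vector $z$ has independent $\pm1$ coordinates with mean $\mu$, the label $y$ is an independent uniform sign, and $x=yz$. By (5), $\mathbb E\,\mathrm{opt}(D_\mu)=1/4$. We use the following form of the fingerprinting argument [BUV14, DSSUV15].

**Lemma 16.** *If $b\in[-1,1]^d$ is the output of an $(\varepsilon',\delta')$-SDP mechanism on $n'$ examples from $D_\mu$, then*
$$\mathbb E\langle b,\mu\rangle\le\frac{n'}2\left(3\min\{\varepsilon',\sqrt{\varepsilon'}\}\sqrt d+4d\delta'\right).$$

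*Proof.* The function $\psi_j(\mu)=\mathbb E[b_j\mid\mu]$ is a polynomial. Differentiating the likelihood $\prod_i(1+\mu_jz_{ij})/2$ gives
$$(1-\mu_j^2)\,\frac{\partial\psi_j}{\partial\mu_j}=\mathbb E\Big[b_j\sum_i(z_{ij}-\mu_j)\ \Big|\ \mu\Big].$$
Integrating by parts over $\mu_j\in[-1,1]$ shows that the left side has expectation $2\,\mathbb E[\mu_jb_j]$. Summing over $j$,
$$2\,\mathbb E\langle b,\mu\rangle=\sum_{i\le n'}\mathbb E\langle b,z_i-\mu\rangle. \tag{6}$$

Fix $i$, and let $b'$ be the output when example $i$ is replaced by an independent copy. Put $Y=\langle b,z_i-\mu\rangle$ and $Y'=\langle b',z_i-\mu\rangle$. Both lie in $[-2d,2d]$. Conditionally on $\mu$ and the two datasets, their laws satisfy the $(\varepsilon',\delta')$ inequality in both directions. The same then holds after averaging.

Given $\mu$ and $b'$, the variable $Y'$ is a sum of $d$ independent centered terms, each ranging over an interval of length at most $2$. Writing $Y'_\pm$ for its positive and negative parts, we have
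$$\mathbb EY'_+=\mathbb EY'_-\le\tfrac12\sqrt d,\qquad\Pr[Y'>a]\le e^{-a^2/(2d)}\quad(a\ge0).$$

Suppose that $\varepsilon'\le1$. Integrating tails gives $\mathbb EY_+\le e^{\varepsilon'}\mathbb EY'_++2d\delta'$ and $\mathbb EY_-\ge e^{-\varepsilon'}\mathbb EY'_--2d\delta'$. Hence
$$\mathbb EY\le\sinh(\varepsilon')\sqrt d+4d\delta'\le3\varepsilon'\sqrt d+4d\delta'.$$

Suppose that $\varepsilon'>1$, and put $a_0=\sqrt{2d\varepsilon'}$. Then
$$\mathbb EY\le a_0+\int_{a_0}^\infty e^{\varepsilon'-a^2/(2d)}\,\mathrm da+2d\delta'\le\sqrt{2d\varepsilon'}+\sqrt{\pi d/2}+2d\delta'\le3\sqrt{d\varepsilon'}+2d\delta'.$$
Substituting these bounds into (6) proves the lemma. ∎

Now let an $(\varepsilon',\delta')$-SDP learner output $(w,\pi)$, representing the predictor $h$. Put $b=\mathrm{Dec}(w)$ if $V(w,\pi)=1$, which is well defined by soundness, and $b=0$ otherwise. This is post-processing, so Lemma 16 applies to $b$.

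Let $(x,y)$ be a fresh example from $D_\mu$, and let $z=yx$. Averaged over $\mu$, the vector $z$ is uniform on the cube. So $z\in T$ except with probability $e^{-\lambda}$. We claim that, whenever $z\in T$,
$$y\,h(x)\le\langle b,z\rangle/d+\tau.$$
If the proof is rejected, then $h=0$ and $b=0$, and the claim is clear. If it is accepted, then $y\,h(x)=\mathrm{clip}(\langle w,z\rangle/(Rd))$. The claim follows from Lemma 5(i), because clipping is $1$-Lipschitz and fixes $\langle b,z\rangle/d$.

When $z\notin T$, we still have $y\,h(x)\le\langle b,z\rangle/d+2$. Since $\mathbb E[z\mid\mu,b]=\mu$, we conclude that
$$\mathbb E\,\mathrm{err}_{D_\mu}(h)\ge\frac12-\frac{\mathbb E\langle b,\mu\rangle}{2d}-\frac\tau2-e^{-\lambda}.$$
For large $d$ we have $\tau/2+e^{-\lambda}\le\alpha$. Lemma 16 now gives the stated bound. ∎

### A.5 Additional formal results

**Proof of Lemma 11.** We use the following theorem of [IL89], whose reduction also applies to circuit families. Let $\Phi$ be a polynomial-size family with uniform input $U$. Suppose there is an inverse polynomial $\zeta$ such that, for every polynomial-size $\mathrm{Inv}$ and all large $d$, the pairs $(U,\Phi(U))$ and $(\mathrm{Inv}(\Phi(U)),\Phi(U))$ are at total variation distance greater than $\zeta$. Then one-way functions computable by polynomial-size circuits exist.

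For each large $d$, fix neighbors $S_0,S_1$ whose output laws $P_0,P_1$ satisfy
$$\sum_o\big(P_0(o)-e^\varepsilon P_1(o)\big)_+>1/q.$$
Let $\Phi$ take a bit $a$ and coins for $M$, and output $M(S_a)$. Put $\zeta=1/(30q)$. Suppose, for contradiction, that some $\mathrm{Inv}$ achieves distance at most $\zeta$ for infinitely many $d$.

Let $o\sim(P_0+P_1)/2$, and let $\rho(o)=P_0(o)/(P_0(o)+P_1(o))$. Run $\mathrm{Inv}(o)$ independently $\lceil\zeta^{-2}\rceil$ times, and let $\tilde\rho$ be the fraction of runs that return $a=0$. The inversion error and the sampling error each contribute at most $\zeta$, so $\mathbb E|\tilde\rho-\rho|\le2\zeta$.

Let $A$ accept when $\tilde\rho>\theta$, where $\theta=e^\varepsilon/(1+e^\varepsilon)$. Pointwise, $A\cdot(\rho-\theta)\ge(\rho-\theta)_+-|\tilde\rho-\rho|$. Therefore
$$\Pr_{P_0}[A=1]-e^\varepsilon\Pr_{P_1}[A=1]=2(1+e^\varepsilon)\,\mathbb E[A\cdot(\rho-\theta)]>\frac1q-4(1+e^\varepsilon)\zeta\ge\frac1{2q}.$$
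This contradicts CDP, so the theorem of [IL89] applies to $\Phi$. ∎

**Proof of Lemma 12.** Let $M$ be the CDP learner. Put $\beta=\gamma/5$, and fix an arbitrary dataset $S_0$ of size $n$. The new learner draws
$$N=\lceil2e^{\varepsilon n}\beta^{-1}\log(1/\beta)\rceil$$
independent hypotheses from $M(S_0)$, which does not involve its data. It then selects one of them with the exponential mechanism. This is $(\varepsilon,0)$-SDP. For constant $\varepsilon$ and $\beta$, a sample of size $O(\log N)=O(n)$ suffices for the selected hypothesis to have expected loss within $\beta$ of the best candidate [KLNRS11].

It remains to show that some candidate is good. Fix a distribution $D$, and let $a$ be its benchmark loss plus $\alpha$. We may assume that $a+\gamma<1$, since otherwise there is nothing to prove. By averaging, there is a dataset $S$ for which $M(S)$ has expected population loss at most $a$. By Markov's inequality, that loss is at most $a+\beta$ with probability at least $\beta/(a+\beta)\ge\beta$.

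There are $2^{\mathrm{poly}(d)}$ hypotheses. By Hoeffding's inequality and a union bound, some list of $\mathrm{poly}(d)$ examples estimates all their losses under $D$ to within $\beta$. Hardwire this list into a test that accepts a hypothesis when its estimated loss is at most $a+2\beta$. The size of the test is bounded by a polynomial that does not depend on $D$.

The test accepts $M(S)$ with probability at least $\beta$. Applying CDP along a path of at most $n$ replacements shows that it accepts $M(S_0)$ with probability at least
$$\beta e^{-\varepsilon n}-\mathrm{negl}\ge\tfrac12\beta e^{-\varepsilon n}.$$
The last step uses $n=O(\log d)$. So, except with probability $\beta$, one of the $N$ candidates is accepted, and that candidate has population loss at most $a+3\beta$. The selected hypothesis therefore has expected loss at most $a+5\beta=a+\gamma$. ∎
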